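\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ui}[1]{{|\!|\!|#1|\!|\!|}}
\DeclareMathOperator{\diag}{diag}
\def\R{\mathbb R} \def\cP{\mathcal P} \def\J{\mathcal J} \def\ii{\mathrm i}
\def\A{{\bm A}} \def\B{{\bm B}} \def\D{{\bm\Delta}} \def\E{{\bm E}}
\def\F{{\bm F}} \def\G{{\bm G}} \def\bH{{\bm H}} \def\I{{\bm I}}
\def\K{{\bm K}} \def\M{{\bm M}} \def\bP{{\bm P}} \def\Q{{\bm Q}}
\def\bR{{\bm R}} \def\T{{\bm T}} \def\U{{\bm U}} \def\V{{\bm V}}
\def\W{{\bm W}} \def\X{{\bm X}} \def\Y{{\bm Y}} \def\Z{{\bm Z}}
\def\bS{{\bm\Sigma}} \def\bPi{{\bm\Pi}}
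\def\bu{{\bm u}} \def\bv{{\bm v}} \def\bw{{\bm w}}
\def\bxi{{\bm\xi}} \def\bpsi{{\bm\psi}} \def\bphi{{\bm\phi}} \def\bchi{{\bm\chi}}

\title{Optimal error bounds for expansions of the truncated singular value decomposition about a matrix of arbitrary rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The truncated singular value decomposition maps a matrix to a nearest matrix of rank at most $r$. This paper bounds the error of its Taylor approximations about any real matrix with $\sigma_r>\sigma_{r+1}$, for perturbations $\D$ of any size. First, for every such matrix and every $p\in[1,2]$, we find the smallest constant $C_p$ such that the linearization error has Frobenius norm at most $C_p\norm{\D}_F^p$. The constant is explicit and depends only on $\sigma_r$ and $\sigma_{r+1}$. We also find the exact quadratic constant in the limit of small perturbations. Vu, Chunikhina, and Raich had obtained bounds of this kind when $\sigma_{r+1}=0$ and left the general case open. Second, we show that the error of the expansion of order $k\ge1$ is at most an absolute constant times $2^k(\sigma_r+\sigma_{r+1})(\sigma_r-\sigma_{r+1})^{-k-1}\norm{\D}_2^k\ui{\D}$ in every unitarily invariant norm. Up to the absolute constant, this is optimal for every matrix, order, and norm. Finally, we apply the bounds to the denoising of matrices that are only approximately of low rank.
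\end{abstract}

\section{Introduction}

The truncated singular value decomposition (TSVD) is the basic step of many methods for denoising, compression, and matrix completion. These methods are often analyzed by replacing the truncation with its Taylor polynomial. Since a random perturbation cannot be confined to a prescribed neighborhood, one needs error bounds that hold for all perturbations. Since data are rarely of exactly low rank, one also needs to expand about a general matrix.

The perturbation theory of singular values goes back to Weyl \cite{weyl}, and that of singular subspaces to Davis and Kahan \cite{dk} and Wedin \cite{wedin}. Expansions of all orders follow from the resolvent calculus in Kato's book \cite{kato}. For the spectral projector of an isolated eigenvalue, Koltchinskii and Lounici \cite{kl} gave a global quadratic bound on the linearization error, which Koltchinskii and Xia \cite{kx} applied to singular vectors through the symmetric dilation. Later, Xia \cite{xia} wrote out the whole projector series about a low-rank matrix. Wahl \cite{wahl} and Stankewitz and Wahl \cite{sw} bounded projector remainders of every order in terms of a weighted size of the perturbation. Recently, Zhong and Ling \cite{zl} obtained local second-order residual bounds for singular vectors from a Riemannian Newton step. These works concern subspaces or their bases, and do not seek the best global constants.

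For the TSVD itself, Luo, Han, and Zhang \cite{lhz} and Tran, Vishnoi, and Vu \cite{tvv} bounded the total change caused by a perturbation. Feppon and Lermusiaux \cite{fl} computed the derivative, and Breiding and Vannieuwenhoven \cite{bv} studied the associated condition number. The work closest to ours is that of Vu, Chunikhina, and Raich \cite{vcr}. About a matrix of rank exactly $r$, they bounded the linearization error by $4(1+\sqrt2)\norm{\D}_F^2/\sigma_r$ for every perturbation $\D$, and they found the exact constant for vanishing perturbations. They asked whether a global bound exists when the rank is larger than $r$ \cite[Remark~4 and Section~7]{vcr}. In that case the derivative is no longer a projection, because it couples each retained singular value to each discarded one.

In this paper, we answer this question with the best possible constant. Whenever $\sigma_r>\sigma_{r+1}$, the linearization error has Frobenius norm at most
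\[
\min\Biggl\{\frac{\sqrt{\sigma_r^2+\sigma_{r+1}^2}+(\sigma_r+\sigma_{r+1})/\sqrt2}{(\sigma_r-\sigma_{r+1})^2}\,\norm{\D}_F^2,\ \ \frac{\sqrt{2(\sigma_r^2+\sigma_{r+1}^2)}}{\sigma_r-\sigma_{r+1}}\,\norm{\D}_F\Biggr\},
\]
and both constants are attained at every matrix (Theorem~\ref{thm:main}). Next, we find the exact constant for vanishing perturbations (Theorem~\ref{thm:local}). We then extend the global bound to all orders and all unitarily invariant norms, losing only a factor that is independent of the order, the norm, and the matrix (Theorem~\ref{thm:all}). We close with an application to matrix denoising.

\section{Notation and definitions}

Let $m\ge n>r\ge1$. The singular values of a matrix $\M$ are $\sigma_1(\M)\ge\sigma_2(\M)\ge\cdots$. We write $\norm{\cdot}_F$ for the Frobenius norm, $\norm{\cdot}_2$ for the spectral or Euclidean norm, and $\norm{\M}_{(q)}=\sum_{i\le q}\sigma_i(\M)$ for the Ky Fan norms. The symbol $\ui{\cdot}$ denotes any unitarily invariant norm on $\R^{m\times n}$. Raising the singular values of $\M$ to the power $\ell$, with the same singular vectors, gives a matrix $\M^{[\ell]}$. We put $t_+=\max\{t,0\}$.

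\begin{definition}
Partition an SVD of $\X\in\R^{m\times n}$ after the $r$ largest singular values:
\[
\X=\sum_{j=1}^n\sigma_j\bu_j\bv_j^T=\U_1\bS_1\V_1^T+\U_2\bS_2\V_2^T ,
\]
where $[\U_1\ \U_2]=[\bu_1,\dots,\bu_m]$ and $[\V_1\ \V_2]=[\bv_1,\dots,\bv_n]$ are orthogonal. Set $\sigma_j=0$ for $j>n$. The $r$-TSVD of $\X$ is $\cP_r(\X)=\U_1\bS_1\V_1^T$.
\end{definition}

A tilde marks the same objects for $\tilde\X=\X+\D$. If $\tilde\sigma_r=\tilde\sigma_{r+1}$, then $\cP_r(\tilde\X)$ may depend on the SVD, and we call each possible value a \emph{valid choice}. We always assume $\sigma_r>\sigma_{r+1}$ and abbreviate
\[
a=\sigma_r,\quad b=\sigma_{r+1},\quad g=a-b,\quad \gamma=\frac g2,\quad c=\frac{a+b}2,\quad \rho=\sqrt{a^2+b^2}.
\]

\begin{definition}
The dilation of $\M\in\R^{m\times n}$ is $\J(\M)=\left[\begin{smallmatrix}\bm0&\M\\ \M^T&\bm0\end{smallmatrix}\right]$. We set
\[
\A=\J(\X),\quad \E=\J(\D),\quad \B=\A+\E,\quad \bP_i=\diag(\U_i\U_i^T,\V_i\V_i^T)\quad(i=1,2),
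\]
and define $\tilde\bP_i$ in the same way from $\tilde\X$.
\end{definition}

An orthonormal eigenbasis $(\bw_i)$ of $\A$ consists of the vectors $(\bu_j,\pm\bv_j)/\sqrt2$ for $j\le n$, with eigenvalues $\pm\sigma_j$, and the null vectors $(\bu_j,\bm0)$ for $j>n$. Let $\lambda_i$ be the eigenvalue of $\bw_i$. We call it \emph{large} if $|\lambda_i|\ge a$ and \emph{small} if $|\lambda_i|\le b$. Then $\bP_1$ and $\bP_2$ project onto the large and small eigenspaces. Moreover, $\tilde\bP_1$ commutes with $\B$, and $\B\tilde\bP_1=\J(\cP_r(\tilde\X))$. Note that $\norm{\J(\M)}_F^2=2\norm{\M}_F^2$ and $\norm{\J(\M)}_{(2q)}=2\norm{\M}_{(q)}$.

\section{Preliminaries}

We use three classical facts about singular values; see \cite[Chapter~3]{hj}.

\begin{proposition}\label{pro:classical}
For real or complex matrices of compatible sizes, the following hold.
\begin{itemize}
\item Weyl's inequality: $\sigma_{i+j-1}(\M+\M')\le\sigma_i(\M)+\sigma_j(\M')$.
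\item Horn's inequality: $\norm{\M_1\cdots\M_l}_{(q)}\le\sum_{i\le q}\sigma_i(\M_1)\cdots\sigma_i(\M_l)$.
\item Ky Fan's theorem: if $\norm{\M}_{(q)}\le\norm{\M'}_{(q)}$ for all $q$, then $\ui{\M}\le\ui{\M'}$.
\end{itemize}
\end{proposition}

The result that we improve is the following. Our proofs do not depend on it.

\begin{proposition}[{\cite[Theorems~3 and 4]{vcr}}]\label{pro:vcr}
Let $\X$ have rank $r$, and let $\bR=\cP_r(\X+\D)-\X-\D+\U_2\U_2^T\D\V_2\V_2^T$. Then
\[
\norm{\bR}_F\le\min\bigl\{4(1+\sqrt2)\norm{\D}_F^2/\sigma_r,\ 2(1+\sqrt2)\norm{\D}_F\bigr\}.
\]
The factor $4(1+\sqrt2)$ cannot be lowered below $1+1/\sqrt2$. As $\epsilon\to0^+$, the supremum of $\norm{\bR}_F/\epsilon^2$ over $\norm{\D}_F=\epsilon$ tends to $1/(\sqrt3\,\sigma_r)$.
\end{proposition}

\section{Perturbation expansions for the $r$-TSVD}

We first record the expansion whose errors we will bound. It is an instance of the standard resolvent calculus \cite{kato}, and the short proof is in Appendix~\ref{app:exp}. Let $f(t)=t$ for $|t|>c$ and $f(t)=0$ otherwise, and let $f[\,\cdot\,]$ denote its divided differences.

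\begin{proposition}\label{pro:exp}
There are homogeneous matrix polynomials $\T_k$ of degree $k$ such that $\cP_r(\X+\D)=\sum_{k\ge0}\T_k(\D)$ whenever $\norm{\D}_2<\gamma$. They are given by
\begin{equation}\label{eq:Tk}
\J(\T_k(\D))=\sum_{i_0,\dots,i_k}f[\lambda_{i_0},\dots,\lambda_{i_k}]\,\bw_{i_0}\bw_{i_0}^T\E\,\bw_{i_1}\bw_{i_1}^T\cdots\E\,\bw_{i_k}\bw_{i_k}^T .
\end{equation}
For large eigenvalues $\lambda,\lambda'$ and small eigenvalues $\mu,\mu'$, the coefficients of orders one and two are
\begin{gather}
f[\lambda,\lambda']=1,\qquad f[\mu,\mu']=0,\qquad f[\lambda,\mu]=\frac{\lambda}{\lambda-\mu},\label{eq:dd1}\\
f[\lambda,\mu,\mu']=\frac{\lambda}{(\lambda-\mu)(\lambda-\mu')},\qquad f[\lambda,\lambda',\mu]=\frac{-\mu}{(\lambda-\mu)(\lambda'-\mu)},\label{eq:dd2}
\end{gather}
and a second divided difference vanishes if its arguments are all large or all small.
\end{proposition}

The term $\T_1$ is the derivative found in \cite{fl,vcr}. Formula (\ref{eq:dd2}) gives the second-order term at arbitrary rank, which was also asked for in \cite{vcr}. For an arbitrary $\D$, any valid choice, and $k\ge1$, define the residual
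\[
\bR_k(\D)=\cP_r(\X+\D)-\sum_{j=0}^k\T_j(\D).
\]
The next two examples will give our lower bounds. They extend perturbations used in \cite{vcr} for $b=0$.

\begin{example}\label{ex:swap}
For $t\in[b,a]$, let $\D_t=(t-a)\bu_r\bv_r^T+(t-b)\bu_{r+1}\bv_{r+1}^T$. For small $s$ we have $\cP_r(\X+s\D_t)=\cP_r(\X)+s(t-a)\bu_r\bv_r^T$. Hence $\T_1(\D_t)=(t-a)\bu_r\bv_r^T$, and $\T_j(\D_t)=\bm0$ for $j\ge2$. The matrix $\X+\D_t$ has $\tilde\sigma_r=\tilde\sigma_{r+1}=t$, so it is a valid choice to keep $\bu_{r+1}\bv_{r+1}^T$ and discard $\bu_r\bv_r^T$. Then
\[
\bR_k(\D_t)=t\,(\bu_{r+1}\bv_{r+1}^T-\bu_r\bv_r^T)\qquad\text{for all }k\ge1 .
\]
For $t>0$, an arbitrarily small increase of the retained singular values makes this truncation unique. Thus the suprema below do not change if ties are excluded.
\end{example}

\begin{example}\label{ex:local}
Consider matrices $[\bu_r\ \bu_{r+1}]\,\M\,[\bv_r\ \bv_{r+1}]^T$ with a symmetric $2\times2$ coefficient matrix $\M$. The dilation of such a matrix acts as $\M$ on the two vectors $(\bu_j,\bv_j)/\sqrt2$, $j=r,r+1$, and as $-\M$ on the two vectors $(\bu_j,-\bv_j)/\sqrt2$. By (\ref{eq:dd2}), if $\D$ has coefficients $\left[\begin{smallmatrix}\alpha&\delta\\ \delta&\beta\end{smallmatrix}\right]$, then $\T_2(\D)$ has coefficients
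\[
\frac{\delta}{g^2}\begin{bmatrix}-b\delta&a\beta-b\alpha\\ a\beta-b\alpha&a\delta\end{bmatrix}.
\]
Taking $\alpha=-b\delta/\rho$ and $\beta=a\delta/\rho$ gives $\norm{\D}_F^2=3\delta^2$ and $\norm{\T_2(\D)}_F=\sqrt3\,\rho\delta^2/g^2$.
\end{example}

\section{Error bounds for the $r$-TSVD}

Our main result says that the exchange of singular values in Example~\ref{ex:swap} is the worst case for the linear approximation, at every matrix. In this section, suprema are also taken over all valid choices of $\cP_r(\X+\D)$.

\begin{theorem}\label{thm:main}
Let $\X\in\R^{m\times n}$ be any matrix with $a=\sigma_r>\sigma_{r+1}=b$. For every $p\in[1,2]$,
\begin{equation}\label{eq:Cp}
\sup_{\D\ne\bm0}\frac{\norm{\bR_1(\D)}_F}{\norm{\D}_F^p}=C_p,\qquad\text{where}\quad C_p=\max_{b\le t\le a}\frac{\sqrt2\,t}{\bigl((a-t)^2+(t-b)^2\bigr)^{p/2}} .
\end{equation}
In particular, $\norm{\bR_1(\D)}_F\le\min\{C_2\norm{\D}_F^2,\,C_1\norm{\D}_F\}$ for all $\D$, with the optimal constants
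\begin{equation}\label{eq:C12}
C_2=\frac{\sqrt{a^2+b^2}+(a+b)/\sqrt2}{(a-b)^2},\qquad C_1=\frac{\sqrt{2(a^2+b^2)}}{a-b}.
\end{equation}
\end{theorem}

\noindent The proof is in Appendix~\ref{app:main}. It splits the perturbation into the four blocks $\bP_i\E\tilde\bP_j$, with unperturbed subspaces on the left and perturbed subspaces on the right. The blocks with $i\ne j$ control the rotation of the subspaces and the diagonal blocks of the residual. The off-diagonal blocks of the residual are controlled by that rotation times the blocks with $i=j$.

\begin{remark}
The range of $p$ is complete. The supremum is infinite for $p>2$ by Example~\ref{ex:local}, and for $p<1$ by taking $\D=t\bu_{r+1}\bv_{r+1}^T$ with $t\to\infty$. In the special case $b=0$, the factors $4(1+\sqrt2)$ and $2(1+\sqrt2)$ of Proposition~\ref{pro:vcr} become $1+1/\sqrt2$ and $\sqrt2$. The former is the value conjectured in \cite[Remark~3]{vcr}.
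\end{remark}

A small perturbation cannot exchange singular values, and the worst case is then Example~\ref{ex:local}. The following theorem is proved in Appendix~\ref{app:local}.

\begin{theorem}\label{thm:local}
For every $\X$ with $a=\sigma_r>\sigma_{r+1}=b$,
\[
\lim_{\epsilon\to0^+}\ \sup_{\norm{\D}_F=\epsilon}\frac{\norm{\bR_1(\D)}_F}{\norm{\D}_F^2}=\frac{\sqrt{a^2+b^2}}{\sqrt3\,(a-b)^2}.
\]
\end{theorem}

We now turn to higher orders and other norms. Put
\[
\kappa_k=\frac{c}{\gamma^{k+1}}=\frac{2^k(\sigma_r+\sigma_{r+1})}{(\sigma_r-\sigma_{r+1})^{k+1}},\qquad \Lambda_k=3+\frac{2+\ln(2k+3)}{\pi}.
\]

\begin{theorem}\label{thm:all}
There is an absolute constant $\Lambda$ such that, for every $\X$ with $\sigma_r>\sigma_{r+1}$, every $k\ge1$, and every unitarily invariant norm,
\begin{equation}\label{eq:uniform}
\kappa_k\le\sup_{\D\ne\bm0}\frac{\ui{\bR_k(\D)}}{\norm{\D}_2^k\,\ui{\D}}\le\Lambda\kappa_k .
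\end{equation}
Moreover, every $\D$ and every valid choice satisfy the explicit bound
\begin{equation}\label{eq:explicit}
\ui{\bR_k(\D)}\le\Lambda_k\kappa_k\,\ui{\D^{[k+1]}}\le\Lambda_k\kappa_k\norm{\D}_2^k\,\ui{\D} .
\end{equation}
\end{theorem}

\noindent The proof is in Appendix~\ref{app:all}. Contour arguments usually keep the perturbed spectrum away from the contour by assuming that $\D$ is small, as in \cite{kl,tvv}. We make no such assumption. Estimating the resulting singular integral by size gives (\ref{eq:explicit}), and removing the logarithm requires its oscillation.

\begin{remark}
We do not compute $\Lambda$. For numerical purposes (\ref{eq:explicit}) suffices, since $\Lambda_1<4.15$ and $\Lambda_k<6$ for $k\le800$. For $k=1$ and the Frobenius norm, (\ref{eq:explicit}) involves $\norm{\D^T\D}_F$, which can be smaller than $\norm{\D}_F^2$ by a factor $\sqrt n$.
\end{remark}

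\section{An application to matrix denoising}

Suppose that $\D$ has independent $\mathcal N(0,\tau^2)$ entries, and that the leading part $\cP_r(\X)$ of the signal is estimated by $\cP_r(\X+\D)$. The mean squared error was analyzed in \cite{vcr} for signals of rank $r$. With our bounds, the same argument covers any signal with a gap.

\begin{corollary}
Let
\[
N=r^2+r(m-n)+\sum_{i=1}^r\sum_{j=r+1}^n\Bigl(\frac{\sigma_i^2}{(\sigma_i-\sigma_j)^2}+\frac{\sigma_i^2}{(\sigma_i+\sigma_j)^2}\Bigr).
\]
For every $\tau>0$,
\[
\Bigl|\bigl(\mathbb E\norm{\cP_r(\X+\D)-\cP_r(\X)}_F^2\bigr)^{1/2}-\tau\sqrt N\Bigr|\le\tau^2\sqrt{mn}\,\min\bigl\{C_2\sqrt{mn+2},\ \Lambda_1\kappa_1\sqrt{m+n+1}\bigr\}.
\]
\end{corollary}

\begin{proof}
By (\ref{eq:dd1}), $\T_1$ fixes $\bu_j\bv_i^T$ if $i\le r$ and either $j\le r$ or $j>n$. It multiplies $\bu_i\bv_j^T\pm\bu_j\bv_i^T$ by $\sigma_i/(\sigma_i\mp\sigma_j)$ if $i\le r<j\le n$, and it annihilates $\bu_j\bv_i^T$ if $i,j>r$. Hence $\mathbb E\norm{\T_1(\D)}_F^2=\tau^2N$. By Minkowski's inequality, the left side is at most $(\mathbb E\norm{\bR_1(\D)}_F^2)^{1/2}$. Now apply Theorem~\ref{thm:main} and (\ref{eq:explicit}), with the Gaussian moments $\mathbb E\norm{\D}_F^4=\tau^4mn(mn+2)$ and $\mathbb E\norm{\D^T\D}_F^2=\tau^4mn(m+n+1)$.
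\end{proof}

For a square signal of rank $r$, the correction is of order $\tau^2n^{3/2}/\sigma_r$. The quadratic bound of Proposition~\ref{pro:vcr} gives order $\tau^2n^2/\sigma_r$.

\section{Conclusion}

We determined the optimal global and local Frobenius-norm constants for the linearization of the $r$-TSVD about any matrix with a gap. For all orders and all unitarily invariant norms, we determined the optimal constant in (\ref{eq:uniform}) up to an absolute factor. Two questions remain: (i) whether one can take $\Lambda=1$, and (ii) whether Example~\ref{ex:swap} also maximizes $\norm{\bR_k(\D)}_F/\norm{\D}_F^{k+1}$ for $k\ge2$.

\appendix

\section{An auxiliary lemma}

For $0\le z\le y$, define $h(y,z)=(a-z)_+^2+(y-b)_+^2$. Let $C_p$ denote the maximum over $t$ in (\ref{eq:Cp}).

\begin{lemma}\label{lem:scalar}
Let $1\le p\le2$ and $0\le z\le y$. Then:
\begin{enumerate}
\item $h(y,z)\ge g^2/2$ and $\sqrt{y^2+z^2}\le C_p\,h(y,z)^{p/2}$;
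\item $C_1$ and $C_2$ have the values in (\ref{eq:C12});
\item $C_1^2(2/g^2)^{p-1}\le pC_p^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. The first bound follows from $(a-z)_++(y-b)_+\ge g$. For the second, let $t=\sqrt{(y^2+z^2)/2}\in[z,y]$. Then $h(y,z)\ge h(t,t)$. The function $t/h(t,t)^{p/2}$ equals $t/(a-t)^p$ on $[0,b]$, where it increases, and $t/(t-b)^p$ on $[a,\infty)$, where it does not increase. Its maximum over $t\ge0$ is therefore $C_p/\sqrt2$.

2. For $t\in[b,a]$ we have $gt=b(a-t)+a(t-b)\le\rho\,h(t,t)^{1/2}$, with equality at $t_1=\rho^2/(a+b)\in[b,a]$. This gives $C_1$. Also
\[
h(t,t)=2t^2+\rho^2-2(a+b)t\ge2(\sqrt2\rho-a-b)\,t,
\]
with equality at $t=\rho/\sqrt2\in[b,a]$. Since $2\rho^2-(a+b)^2=g^2$, this gives $C_2$.

3. We have $h(t_1,t_1)=g^2\rho^2/(a+b)^2\le g^2$. Evaluating (\ref{eq:Cp}) at $t_1$ yields $C_p^2\ge C_1^2\,h(t_1,t_1)^{1-p}\ge C_1^2g^{2(1-p)}$. Finally, $2^{p-1}\le p$ on $[1,2]$ by convexity.
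\end{proof}

\section{Proof of Proposition~\ref{pro:exp}}\label{app:exp}

Let $\Gamma$ be the positively oriented boundary of $\{\zeta\in\mathbb C:|\operatorname{Re}\zeta|>c,\ |\zeta|<L\}$, where $L>\norm{\A}_2+\norm{\B}_2+\gamma$. On $\Gamma$, the resolvent $\G_\zeta=(\zeta\I-\A)^{-1}$ has norm at most $1/\gamma$. Suppose that $c$ is not a singular value of $\tilde\X$, and put $\Z=\sum_{\tilde\sigma_j>c}\tilde\sigma_j\tilde\bu_j\tilde\bv_j^T$. Cauchy's formula gives
\begin{equation}\label{eq:cauchy}
\J(\Z)=\frac1{2\pi\ii}\oint_\Gamma\zeta(\zeta\I-\B)^{-1}d\zeta .
\end{equation}
If $\norm{\D}_2<\gamma$, then $\tilde\sigma_r>c>\tilde\sigma_{r+1}$ by Weyl's inequality, so $\Z=\cP_r(\tilde\X)$. In addition, $(\zeta\I-\B)^{-1}=\sum_k(\G_\zeta\E)^k\G_\zeta$ uniformly on $\Gamma$. Termwise integration gives a series of homogeneous polynomials in $\D$. Its sum is a dilation for all small $\D$, so each term is a dilation, and we may define $\T_k$ by
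\begin{equation}\label{eq:Tint}
\J(\T_k(\D))=\frac1{2\pi\ii}\oint_\Gamma\zeta(\G_\zeta\E)^k\G_\zeta\,d\zeta .
\end{equation}
Inserting $\G_\zeta=\sum_i\bw_i\bw_i^T/(\zeta-\lambda_i)$ and taking residues yields (\ref{eq:Tk})--(\ref{eq:dd2}). \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Example~\ref{ex:swap} shows that the supremum is at least $C_p$, and Lemma~\ref{lem:scalar} gives (\ref{eq:C12}). To prove the upper bound, fix $\D$ and any SVD of $\tilde\X$.

We first measure the rotation of the left singular subspace. Let $\omega_j=\norm{\U_2^T\tilde\bu_j}_2^2$ for $j\le r$, and $\omega_j=\norm{\U_1^T\tilde\bu_j}_2^2$ for $r<j\le m$. The two groups of weights have the same sum:
\[
\theta_U:=\sum_{j\le r}\omega_j=r-\norm{\U_1^T\tilde\U_1}_F^2=\sum_{j>r}\omega_j .
\]
Both $\U_2^T\tilde\U_1$ and $\U_1^T\tilde\U_2$ therefore have spectral norm at most $s_U=\min\{1,\sqrt{\theta_U}\}$. Define $y_U,z_U\ge0$ and $x_U$ by
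\[
\theta_Uy_U^2=\sum_{j\le r}\omega_j\tilde\sigma_j^2,\qquad \theta_Uz_U^2=\sum_{j>r}\omega_j\tilde\sigma_j^2,\qquad x_U=\theta_U\,h(y_U,z_U).
\]
If $\theta_U=0$, take $y_U=\tilde\sigma_r$ and $z_U=\tilde\sigma_{r+1}$. In all cases $z_U\le\tilde\sigma_{r+1}\le\tilde\sigma_r\le y_U$. Define $\theta_V,s_V,y_V,z_V,x_V$ in the same way from the right singular vectors. Finally, let
\[
e^2=\tfrac12\bigl(\norm{\bP_1\E\tilde\bP_1}_F^2+\norm{\bP_2\E\tilde\bP_2}_F^2\bigr),\qquad \F=\bP_1\tilde\bP_2\E\bP_2,\qquad \F'=\bP_1\E\tilde\bP_1\bP_2 .
\]

\begin{lemma}\label{lem:energy}
$\frac12(x_U+x_V)+e^2\le\norm{\D}_F^2$.
\end{lemma}

\begin{lemma}\label{lem:blocks}
The residual satisfies
\begin{equation}\label{eq:blocks}
\norm{\bR_1(\D)}_F^2\le\prod_{\bullet\in\{U,V\}}s_\bullet\sqrt{\theta_\bullet(y_\bullet^2+z_\bullet^2)}\ +\ \frac{\rho^2}{g^2}\bigl(\norm{\F}_F^2+\norm{\F'}_F^2\bigr).
\end{equation}
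\end{lemma}

\noindent Both lemmas are proved at the end of this section. Let $x=\max\{x_U,x_V\}$, $x'=\min\{x_U,x_V\}$, and $s=\max\{s_U,s_V\}$. If $x=0$, then $\tilde\bP_i=\bP_i$ and the right side of (\ref{eq:blocks}) vanishes. So assume $x>0$.

Since $0\le p-1\le1$, we have $s_\bullet^2\le\theta_\bullet^{p-1}$, where $0^0=1$. By part 1 of Lemma~\ref{lem:scalar}, the product in (\ref{eq:blocks}) is at most $C_p^2(xx')^{p/2}$, and $s^2\le(2x/g^2)^{p-1}$. Next, we factor
\begin{equation}\label{eq:factor}
\F=(\bP_1\tilde\bP_2)(\tilde\bP_2\E\bP_2),\qquad \F'=(\bP_1\E\tilde\bP_1)(\tilde\bP_1\bP_2).
\end{equation}
The two products of projectors have spectral norm at most $s$, so $\norm{\F}_F^2+\norm{\F'}_F^2\le2s^2e^2$. By part 3 of Lemma~\ref{lem:scalar}, the second term of (\ref{eq:blocks}) is at most $C_1^2s^2e^2\le pC_p^2x^{p-1}e^2$. Two applications of the weighted AM--GM inequality now give
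\begin{align*}
C_p^{-2}\norm{\bR_1(\D)}_F^2&\le x^{p-1}\bigl(x^{1-p/2}(x')^{p/2}+pe^2\bigr)\\
&\le x^{p-1}\Bigl(\bigl(1-\tfrac p2\bigr)x+\tfrac p2x'+pe^2\Bigr)\\
&\le\biggl(\frac{(p-1)x+(1-\frac p2)x+\frac p2x'+pe^2}{p}\biggr)^{p}=\Bigl(\frac{x+x'}2+e^2\Bigr)^p .
\end{align*}
By Lemma~\ref{lem:energy}, the last expression is at most $\norm{\D}_F^{2p}$. \qed

\subsection{Proof of Lemma~\ref{lem:energy}}

We apply the residual identity behind the $\sin\Theta$ theorems \cite{dk,wedin} to one eigenvector at a time. If $\B\tilde\bw=\mu\tilde\bw$, then $\bP_i\E\tilde\bw=(\mu\I-\A)\bP_i\tilde\bw$. Hence
\[
\norm{\bP_1\E\tilde\bw}_2\ge(a-|\mu|)_+\norm{\bP_1\tilde\bw}_2,\qquad \norm{\bP_2\E\tilde\bw}_2\ge(|\mu|-b)_+\norm{\bP_2\tilde\bw}_2 .
\]
Use the eigenbasis formed by $(\tilde\bu_j,\pm\tilde\bv_j)/\sqrt2$ for $j\le n$ and $(\tilde\bu_j,\bm0)$ for $j>n$. Sum the square of the first inequality over the vectors with $j>r$, and the square of the second over those with $j\le r$. This gives
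\[
\norm{\bP_1\E\tilde\bP_2}_F^2+\norm{\bP_2\E\tilde\bP_1}_F^2\ge S_U+S_V,\qquad S_U=\sum_{j>r}\omega_j(a-\tilde\sigma_j)_+^2+\sum_{j\le r}\omega_j(\tilde\sigma_j-b)_+^2,
\]
where $S_V$ is the same sum with the weights of the right singular vectors.

Apply the triangle inequality in the weighted $\ell^2$ norm to $a\le\tilde\sigma_j+(a-\tilde\sigma_j)_+$ for $j>r$, and to $\tilde\sigma_j\le b+(\tilde\sigma_j-b)_+$ for $j\le r$. It shows that the two sums in $S_U$ are at least $\theta_U(a-z_U)_+^2$ and $\theta_U(y_U-b)_+^2$. Thus $S_U\ge x_U$, and likewise $S_V\ge x_V$. The lemma follows because $2\norm{\D}_F^2=\sum_{i,j}\norm{\bP_i\E\tilde\bP_j}_F^2$. \qed

\subsection{Proof of Lemma~\ref{lem:blocks}}

Write $\T=\J(\T_1(\D))$ and $\bR=\J(\bR_1(\D))=\B\tilde\bP_1-\A\bP_1-\T$. By (\ref{eq:dd1}),
\begin{equation}\label{eq:Tblocks}
\bP_1\T\bP_1=\bP_1\E\bP_1,\qquad \bP_2\T\bP_2=\bm0,\qquad \bP_1(\A\T-\T\A)\bP_2=\A\bP_1\E\bP_2 .
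\end{equation}
Therefore $\bP_1\bR\bP_1=-\bP_1\B\tilde\bP_2\bP_1$ and $\bP_2\bR\bP_2=\bP_2\B\tilde\bP_1\bP_2$. With $\bH=\bP_1\bR\bP_2$, we obtain $\norm{\bR_1(\D)}_F^2=\frac12\norm{\bR}_F^2=d^2+\norm{\bH}_F^2$, where
\[
d^2=\norm{\U_1^T\tilde\U_2\tilde\bS_2\tilde\V_2^T\V_1}_F^2+\norm{\U_2^T\tilde\U_1\tilde\bS_1\tilde\V_1^T\V_2}_F^2 .
\]
The factors $\tilde\V_2^T\V_1$ and $\tilde\V_1^T\V_2$ have spectral norm at most $s_V$, so $d^2\le s_V^2\theta_U(y_U^2+z_U^2)$. In the same way, $d^2\le s_U^2\theta_V(y_V^2+z_V^2)$. The geometric mean of these two bounds is the product in (\ref{eq:blocks}).

It remains to bound $\bH$. Since $\B$ commutes with $\tilde\bP_1$,
\[
\A\B\tilde\bP_1-\B\tilde\bP_1\A=\A\tilde\bP_1(\A+\E)-(\A+\E)\tilde\bP_1\A=\A\tilde\bP_1\E-\E\tilde\bP_1\A .
\]
Multiply by $\bP_1$ on the left and $\bP_2$ on the right, and subtract the last identity of (\ref{eq:Tblocks}). The result is $\A\bH-\bH\A=-\A\F-\F'\A$. In the basis $(\bw_i)$, for $\lambda_i$ large and $\lambda_j$ small, it gives
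\[
|H_{ij}|=\frac{|\lambda_iF_{ij}+\lambda_jF'_{ij}|}{|\lambda_i-\lambda_j|}\le\frac ag|F_{ij}|+\frac bg|F'_{ij}|\le\frac\rho g\sqrt{F_{ij}^2+(F'_{ij})^2}.
\]
All other entries of $\bH$ vanish. Summing the squares completes the proof. \qed

\section{Proof of Theorem~\ref{thm:local}}\label{app:local}

The lower bound follows from Example~\ref{ex:local}, since $\bR_1(\D)=\T_2(\D)+O(\norm{\D}_F^3)$. For the upper bound, let $\norm{\D}_F=\epsilon<g/2$ and keep the notation of Appendix~\ref{app:main}. In this section, implied constants depend only on $\X$. Put $\bar x=(x_U+x_V)/2$, so that $\bar x+e^2\le\epsilon^2$.

By Weyl's inequality, $z_U\le b+\epsilon$ and $y_U=a-\epsilon+\delta$ for some $\delta\ge0$. Hence
\[
\sqrt{y_U^2+z_U^2}\le\rho+\epsilon+\delta,\qquad h(y_U,z_U)\ge2(g-\epsilon)(g-\epsilon+\delta).
\]
The ratio $(\rho+\epsilon+\delta)/(g-\epsilon+\delta)$ decreases in $\delta$, because $\rho\ge g$. Consequently
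\begin{equation}\label{eq:small}
\theta_U\sqrt{y_U^2+z_U^2}\le\frac{(\rho+\epsilon)\,x_U}{2(g-\epsilon)^2},\qquad \theta_U\le\frac{x_U}{2(g-\epsilon)^2},
\end{equation}
and the same holds for $V$. Since $s_\bullet\le\sqrt{\theta_\bullet}$ and $x_Ux_V\le\bar x^2$, the product in (\ref{eq:blocks}) is at most $\rho^2\bar x^2/(4g^4)+O(\epsilon^5)$.

Next, $\norm{\tilde\bP_i-\bP_i}_F^2=2(\theta_U+\theta_V)=O(\epsilon^2)$. Thus $\bP_i\E\tilde\bP_i$ and its transpose equal $\J(\D_i)+O(\epsilon^2)$, where $\D_i=\U_i\U_i^T\D\V_i\V_i^T$. In particular, $e^2=\norm{\D_1}_F^2+\norm{\D_2}_F^2+O(\epsilon^3)$. The products of projectors in (\ref{eq:factor}) are block diagonal, with blocks of norm at most $\sqrt{\theta_U}$ and $\sqrt{\theta_V}$. Using (\ref{eq:small}), we get
\[
\norm{\F}_F^2+\norm{\F'}_F^2\le(\theta_U+\theta_V)\bigl(\norm{\D_1}_F^2+\norm{\D_2}_F^2\bigr)+O(\epsilon^5)\le\frac{\bar xe^2}{g^2}+O(\epsilon^5).
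\]
Lemma~\ref{lem:blocks} now gives $\norm{\bR_1(\D)}_F^2\le\rho^2g^{-4}(\bar x^2/4+\bar xe^2)+O(\epsilon^5)$. The theorem follows from
\[
\frac{\bar x^2}4+\bar xe^2=\frac{(\bar x+e^2)^2}{3}-\frac{(\bar x-2e^2)^2}{12}\le\frac{\epsilon^4}3 .
\]

\section{Proof of Theorem~\ref{thm:all}}\label{app:all}

Taking $t=c$ in Example~\ref{ex:swap} gives $\norm{\D_c}_2=\gamma$ and $\bR_k(\D_c)=(c/\gamma)\D_c$. This proves the lower bound in (\ref{eq:uniform}).

The upper bounds rest on two lemmas, which are proved at the end of this section. In these lemmas and their proofs, $\A$ and $\E$ denote any real symmetric matrices such that $\A$ has no eigenvalue in $(-1,1)$ and $\B=\A+\E$ is invertible. For $y\in\R$ and an integer $\ell\ge2$, put
\begin{gather*}
\G=(\ii y\I-\A)^{-1},\qquad \tilde\G=(\ii y\I-\B)^{-1},\qquad \W=\G\E,\\
\Y=\int_\R\W^\ell\tilde\G\,dy,\qquad \Y'=\int_\R\ii y\,\W^\ell\tilde\G\,dy,\qquad N_q=\sum_{i\le q}\sigma_i(\E)^\ell .
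\end{gather*}

\begin{lemma}\label{lem:log}
$\norm{\Y'}_{(q)}\le\pi N_q$ and $\norm{\Y}_{(q)}\le\bigl(\pi+2+\ln(2\ell+1)\bigr)N_q$.
\end{lemma}

\begin{lemma}\label{lem:nolog}
If $\norm{\E}_2\le1$, then $\norm{\Y}_{(q)}\le\Lambda'\norm{\E}_{(q)}$ for an absolute constant $\Lambda'$.
\end{lemma}

\subsection{Proof of the bound in (\ref{eq:explicit})}

Let $\ell=k+1$. We may assume that $c$ is not a singular value of $\tilde\X$. Otherwise, replace $\tilde\X$ by $(1+\epsilon)\tilde\X$, keep the singular vectors, and let $\epsilon\to0$. Combining (\ref{eq:cauchy}), (\ref{eq:Tint}), and the resolvent identity gives
\[
\J\Bigl(\Z-\sum_{j\le k}\T_j(\D)\Bigr)=\frac1{2\pi\ii}\oint_\Gamma\zeta(\G_\zeta\E)^\ell(\zeta\I-\B)^{-1}d\zeta .
\]
The integrand decays like $|\zeta|^{-\ell}$, so as $L\to\infty$ only the lines $\zeta=\pm c+\ii\gamma y$ remain. Let $\Y_\pm$ and $\Y'_\pm$ be the integrals above for the pair $(\A\mp c\I)/\gamma$, $\E/\gamma$. Up to sign, the lines contribute $(\pm c\Y_\pm+\gamma\Y'_\pm)/(2\pi)$. Since $\gamma\le c$,
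\begin{equation}\label{eq:lines}
\Bigl\|\Z-\sum_{j\le k}\T_j(\D)\Bigr\|_{(q)}\le\frac{c}{2\pi}\max_\pm\bigl(\norm{\Y_\pm}_{(2q)}+\norm{\Y'_\pm}_{(2q)}\bigr).
\end{equation}
For both pairs, $N_{2q}=2\gamma^{-\ell}\norm{\D^{[\ell]}}_{(q)}$. By Lemma~\ref{lem:log}, the right side of (\ref{eq:lines}) is at most $(\Lambda_k-1)\kappa_k\norm{\D^{[\ell]}}_{(q)}$.

By Ky Fan's theorem, it now suffices to show that
\begin{equation}\label{eq:cross}
\sigma_i\bigl(\cP_r(\tilde\X)-\Z\bigr)\le c\,(\delta_i/\gamma)^\ell,\qquad\text{where }\delta_i=\sigma_i(\D).
\end{equation}
Let $r'$ be the rank of $\Z$. The left side vanishes for $i>|r-r'|$, so let $i\le|r-r'|$.
\begin{itemize}
\item If $r'>r$, the left side is $\tilde\sigma_{r+i}$, and $c<\tilde\sigma_{r+i}\le b+\delta_i$ by Weyl's inequality. Hence $\delta_i>\gamma$ and $b+\delta_i\le c\,\delta_i/\gamma\le c(\delta_i/\gamma)^\ell$.
\item If $r'<r$, the left side is at most $c$. Weyl's inequality gives $a\le\tilde\sigma_{r+1-i}+\delta_i\le c+\delta_i$, so $\delta_i\ge\gamma$.
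\end{itemize}
In both cases (\ref{eq:cross}) holds. \qed

\subsection{Proof of the upper bound in (\ref{eq:uniform})}

If $\norm{\D}_2<\gamma$, then $\Z=\cP_r(\tilde\X)$. In (\ref{eq:lines}), bound $\Y_\pm$ by Lemma~\ref{lem:nolog} and $\Y'_\pm$ by Lemma~\ref{lem:log}. This gives $\ui{\bR_k(\D)}\le\Lambda''(c/\gamma)\ui{\D}$ for all $k\ge1$, with $\Lambda''=1+\Lambda'/\pi$. Subtracting two residuals, we obtain
\begin{equation}\label{eq:partial}
\ui{\T_i(\D)+\dots+\T_j(\D)}\le2\Lambda''(c/\gamma)\ui{\D}\qquad(2\le i\le j).
\end{equation}
By continuity, (\ref{eq:partial}) also holds when $\norm{\D}_2=\gamma$.

Write a general $\D\neq\bm0$ as $t\hat\D$ with $t>0$ and $\norm{\hat\D}_2=\gamma$. Then $t^{k+1}(c/\gamma)\ui{\hat\D}=\kappa_k\norm{\D}_2^k\ui{\D}$. If $t<1$, then $\bR_k(\D)=\sum_{j>k}t^j\T_j(\hat\D)$. The weights $t^j$ are monotone, so Abel summation and (\ref{eq:partial}) bound this sum by $2\Lambda''t^{k+1}(c/\gamma)\ui{\hat\D}$. If $t\ge1$, write $\bR_k(\D)=\bR_1(\D)-\sum_{j=2}^kt^j\T_j(\hat\D)$. Using (\ref{eq:explicit}) for the first term and Abel summation for the second,
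\[
\ui{\bR_k(\D)}\le(\Lambda_1t^2+2\Lambda''t^k)(c/\gamma)\ui{\hat\D}.
\]
Thus (\ref{eq:uniform}) holds with $\Lambda=\Lambda_1+2\Lambda''$. \qed

\subsection{Proof of Lemma~\ref{lem:log}}

We have $\norm{\G}_2\le(1+y^2)^{-1/2}$ and $\norm{\tilde\G}_2\le1/|y|$. Horn's inequality gives $\norm{\W^\ell}_{(q)}\le(1+y^2)^{-\ell/2}N_q$, and the bound on $\Y'$ follows.

Since $\G(y)-\G(0)=-\ii y\,\G(y)\G(0)$, telescoping and Horn's inequality give $\norm{\W(y)^\ell-\W(0)^\ell}_{(q)}\le\ell|y|N_q$. Also $\norm{\int_{-\eta}^\eta\tilde\G\,dy}_2\le\pi$ for every $\eta>0$, because $\int_{-\eta}^\eta(\ii y-\mu)^{-1}dy=-2\arctan(\eta/\mu)$ for real $\mu\ne0$. Adding and subtracting $\W(0)^\ell$, we obtain
\begin{equation}\label{eq:inner}
\Bigl\|\int_{|y|\le1/\ell}\W^\ell\tilde\G\,dy\Bigr\|_{(q)}\le(\pi+2)N_q .
\end{equation}
Since $(1+y^2)^{\ell/2}\ge1+\ell y^2/2$, the rest of $\Y$ contributes at most
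\[
2N_q\int_{1/\ell}^\infty\frac{dy}{y(1+\ell y^2/2)}=N_q\ln(2\ell+1).
\]
This proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:nolog}}

From here on, $O(\cdot)$ refers to the norm $\norm{\cdot}_2$, and all implied constants are absolute. Note that $\norm{\G}_2\le1$ and $\norm{\W}_2\le1$. Let $\bPi_\mu$ be the spectral projector of $\B$ for $[-\mu,\mu]$. The following estimate, proved in the next subsection, captures the oscillation of $\W^\ell$.

\begin{lemma}\label{lem:osc}
If $\norm{\E}_2\le1$ and $1/\ell\le\mu\le\eta\le1$, then $\int_{\eta\le|y|\le1}\W^\ell\tilde\G\,\bPi_\mu\,dy=O\bigl((\mu/\eta)^{1/6}\bigr)$.
\end{lemma}

We first show that $\Y=O(1)$, by a dyadic almost-orthogonality argument of a standard kind \cite[Chapter~VII]{stein}. The range $|y|\ge1$ contributes at most $2\int_1^\infty y^{-3}dy=1$. Let $\Y_0$ be the integral over $[-1,1]$. The identity $\G\E\tilde\G=\tilde\G\E\G$ gives $\W^\ell\tilde\G=\tilde\G(\E\G)^\ell$, and hence $\Y_0^T=\Y_0$.

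Let $\mu_j=2^j/\ell$ for $0\le j\le J$, where $1/2<\mu_J\le1$. Put $\Q_0=\bPi_{\mu_0}$ and $\Q_j=\bPi_{\mu_j}-\bPi_{\mu_{j-1}}$. Since $\norm{\tilde\G(\I-\bPi_{\mu_J})}_2\le2$, both $\Y_0(\I-\bPi_{\mu_J})$ and its transpose are $O(1)$. For the remaining part we claim that
\begin{equation}\label{eq:dyadic}
\Q_i\Y_0\Q_j=O\bigl(2^{-|i-j|/12}\bigr).
\end{equation}
By symmetry, assume $i\ge j$. Split the integral at $|y|=\eta=\sqrt{\mu_i\mu_j}$. The outer part satisfies (\ref{eq:dyadic}) by Lemma~\ref{lem:osc} with $\mu=\mu_j$. If $i\ge1$, then $\norm{\Q_i\tilde\G(\E\G)^\ell}_2\le2/\mu_i$, so the inner part has norm at most $4\eta/\mu_i=4\cdot2^{-(i-j)/2}$. If $i=j=0$, the inner part is $O(1)$ by (\ref{eq:inner}). This proves (\ref{eq:dyadic}).

For a fixed difference $i-j$, the blocks $\Q_i\Y_0\Q_j$ have mutually orthogonal row spaces and mutually orthogonal column spaces. The norm of their sum is therefore the largest of their norms. Summing over $i-j$ gives $\Y=O(1)$.

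We now pass to the Ky Fan norms. On the range of $\bPi_{1/2}$ we have $\norm{\E\bxi}_2\ge\norm{\A\bxi}_2-\norm{\B\bxi}_2\ge\norm{\bxi}_2/2$. Hence $\norm{\bPi_{1/2}}_{(q)}\le2\norm{\E}_{(q)}$, and $\norm{\Y\bPi_{1/2}}_{(q)}\le2\norm{\Y}_2\norm{\E}_{(q)}$. On the orthogonal complement, $\tilde\G$ has norm at most $2$, so $\norm{\Y(\I-\bPi_{1/2})}_{(q)}\le2\pi N_q\le2\pi\norm{\E}_{(q)}$. \qed

\subsection{Proof of Lemma~\ref{lem:osc}}

Fix a unit vector $\bxi$ in the range of $\bPi_\mu$. For $s=\pm1$, let $\bxi_s=\frac12(\I-s\E)\bxi$. These vectors have norm at most one, sum to $\bxi$, and do not depend on $y$. For $\mu\le|y|\le1$, put
\[
\epsilon=(\mu/|y|)^{1/3},\qquad \nu=\epsilon|y|,\qquad \beta=1-\ii sy .
\]
Then $\mu\le\nu\le1$ and $\mu/\nu=\epsilon^2$. Steps 1--3 show that
\begin{equation}\label{eq:key}
\G\W^j\bxi_s=-s\beta^{-1}\W^j\bxi_s+O(\sqrt\epsilon)\qquad\text{uniformly in }j\ge0 .
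\end{equation}

\emph{Step 1: $\E\bxi$ is close to the range of $\bPi_\nu$.} Since $\A^2\succeq\I\succeq\E^2$, the matrix
\[
\K=\A^2-\E^2=\B^2-\B\E-\E\B
\]
satisfies $\K\succeq\I-\E^2\succeq\bm0$. Also $\bxi^*\K\bxi\le\mu^2+2\mu\le3\mu$. It follows that $\norm{(\I-\E^2)\bxi}_2^2\le3\mu\le3\epsilon^2$.

Let $\bphi=(\I-\bPi_\nu)\E\bxi$ and $\bchi=\B^{-1}\bphi$. Then $\norm{\bchi}_2\le\norm{\bphi}_2/\nu$, so $\bchi^*\K\bchi\le3\norm{\bphi}_2^2/\nu$. Since $\bphi$ is orthogonal to $\B\bxi$, we have $\bchi^*\K\bxi=-\norm{\bphi}_2^2-\bchi^*\E\B\bxi$. The Cauchy--Schwarz inequality for $\K$ gives $\norm{\bphi}_2^2\le(3\epsilon+\epsilon^2)\norm{\bphi}_2$. Hence $\norm{\bphi}_2\le4\epsilon$.

\emph{Step 2: approximate eigenvectors of $\W$.} Let $\bpsi_0=\bPi_\nu\bxi_s=\bxi_s+\frac s2\bphi$. Since $(\I+s\E)\bxi_s=\frac12(\I-\E^2)\bxi$, Step 1 gives
\[
\bpsi_0=\bxi_s+O(\epsilon),\qquad (\I+s\E)\bpsi_0=O(\epsilon),\qquad \norm{\B\bpsi_0}_2\le\epsilon|y| .
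\]
Multiplying the second relation by $\G$ yields $\G\bpsi_0=-s\W\bpsi_0+O(\epsilon)$. The identity $\I-\W=\ii y\G-\G\B$ then gives $\bpsi_0=\beta\W\bpsi_0+O(\epsilon|y|)$. Because $\W$ is a contraction, the vectors $\bpsi_j=\W^j\bpsi_0$ have norm at most one and satisfy
\begin{equation}\label{eq:approx}
\bpsi_j=\beta\,\G\E\bpsi_j+O(\epsilon|y|)\qquad\text{uniformly in }j\ge0 .
\end{equation}

\emph{Step 3: the same vectors are approximate eigenvectors of $\G$.} Multiply (\ref{eq:approx}) on the left by $\beta^{-1}(\E\bpsi_j)^*$ and take imaginary parts. The number $\bpsi_j^*\E\bpsi_j$ is real, $\operatorname{Im}\beta^{-1}=sy/|\beta|^2$, and $\operatorname{Im}(\bm x^*\G\bm x)=-y\norm{\G\bm x}_2^2$ for every $\bm x$. Dividing by $y/|\beta|^2$ and using (\ref{eq:approx}) again, we obtain
\[
s\,\bpsi_j^*\E\bpsi_j=-\norm{\beta\W\bpsi_j}_2^2+O(\epsilon)=-\norm{\bpsi_j}_2^2+O(\epsilon).
\]
Thus $\bpsi_j^*(\I+s\E)\bpsi_j=O(\epsilon)$. Since $\bm0\preceq\I+s\E\preceq2\I$, this implies $(\I+s\E)\bpsi_j=O(\sqrt\epsilon)$. Multiplying by $\G$ and using (\ref{eq:approx}) gives $\G\bpsi_j=-s\beta^{-1}\bpsi_j+O(\sqrt\epsilon)$. As $\bpsi_j=\W^j\bxi_s+O(\epsilon)$, this proves (\ref{eq:key}).

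\emph{Step 4: integration by parts.} We have $d\W/dy=-\ii\G\W$. By (\ref{eq:key}),
\[
\frac{d}{dy}\W^\ell\bxi_s=-\ii\sum_{j=1}^\ell\W^{\ell-j}\G\W^j\bxi_s=\ii s\ell\beta^{-1}\W^\ell\bxi_s+O(\ell\sqrt\epsilon).
\]
Solving for $\W^\ell\bxi_s$, and using $\int_\eta^1(\mu/y)^{1/6}\,dy/y\le6(\mu/\eta)^{1/6}$, we get
\[
\int_\eta^1\W^\ell\bxi_s\,\frac{dy}y=\frac1{\ii s\ell}\int_\eta^1\Bigl(\frac1y-\ii s\Bigr)\frac{d}{dy}\bigl(\W^\ell\bxi_s\bigr)\,dy+O\bigl((\mu/\eta)^{1/6}\bigr).
\]
After an integration by parts, the first term on the right is $O(1/(\ell\eta))$, which is $O(\mu/\eta)$. The same argument applies on $[-1,-\eta]$. Summing over $s=\pm1$ gives the bound $O((\mu/\eta)^{1/6})$ for $\int_{\eta\le|y|\le1}\W^\ell\bxi\,dy/y$.

Finally, $\tilde\G\bxi-\bxi/(\ii y)=\tilde\G\B\bxi/(\ii y)$ has norm at most $\mu/y^2$. Replacing $\bxi/(\ii y)$ by $\tilde\G\bxi$ therefore changes the integral by at most $2\mu/\eta$. \qed

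\begin{thebibliography}{99}

\bibitem{weyl} H.~Weyl, Das asymptotische Verteilungsgesetz der Eigenwerte linearer partieller Differentialgleichungen, Math. Ann. 71 (1912) 441--479.

\bibitem{dk} C.~Davis, W.~M. Kahan, The rotation of eigenvectors by a perturbation. III, SIAM J. Numer. Anal. 7 (1970) 1--46.

\bibitem{wedin} P.-\AA. Wedin, Perturbation bounds in connection with singular value decomposition, BIT 12 (1972) 99--111.

\bibitem{kato} T.~Kato, Perturbation Theory for Linear Operators, Springer, 1995.

\bibitem{kl} V.~Koltchinskii, K.~Lounici, Asymptotics and concentration bounds for bilinear forms of spectral projectors of sample covariance, arXiv:1408.4643.

\bibitem{kx} V.~Koltchinskii, D.~Xia, Perturbation of linear forms of singular vectors under Gaussian noise, arXiv:1506.02764.

\bibitem{xia} D.~Xia, Normal approximation and confidence region of singular subspaces, arXiv:1901.00304.

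\bibitem{wahl} M.~Wahl, On the perturbation series for eigenvalues and eigenprojections, arXiv:1910.08460.

\bibitem{sw} B.~Stankewitz, M.~Wahl, Higher-order spectral perturbation expansions II: Kernel matrices and manifold learning, arXiv:2606.16373.

\bibitem{zl} Z.~S. Zhong, S.~Ling, High-order perturbation and inference for low-rank models: A unified and deterministic framework, arXiv:2612.36419.

\bibitem{lhz} Y.~Luo, R.~Han, A.~R. Zhang, A Schatten-$q$ low-rank matrix perturbation analysis via perturbation projection error bound, arXiv:2008.01312.

\bibitem{tvv} P.~Tran, N.~K. Vishnoi, V.~H. Vu, Spectral perturbation bounds for low-rank approximation with applications to privacy, arXiv:2510.25670.

\bibitem{fl} F.~Feppon, P.~F.~J. Lermusiaux, A geometric approach to dynamical model order reduction, SIAM J. Matrix Anal. Appl. 39 (2018) 510--538.

\bibitem{bv} P.~Breiding, N.~Vannieuwenhoven, Sensitivity of low-rank matrix recovery, arXiv:2103.00531.

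\bibitem{vcr} T.~Vu, E.~Chunikhina, R.~Raich, Perturbation expansions and error bounds for the truncated singular value decomposition, Linear Algebra Appl. 627 (2021) 94--139; arXiv:2009.07542.

\bibitem{hj} R.~A. Horn, C.~R. Johnson, Topics in Matrix Analysis, Cambridge University Press, 1991.

\bibitem{stein} E.~M. Stein, Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals, Princeton University Press, 1993.

\end{thebibliography}

\end{document}
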